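\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{indentfirst}

\title{Collusion and market transparency under sequential search: a proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of a theorem due to Petrikaite (2016) for two firms and to De Tullio and Puleio (2021) for any larger number. In the search model of Janssen et al (2005) with full participation, over the range where a reservation price equilibrium exists, the critical discount factor for collusion at the monopoly price first falls and then rises with the share of perfectly informed buyers. The first section recalls the model and the earlier argument. The second section contains the proof, which rests on one observation: as a function of the ratio of informed to uninformed buyers, the reservation price is the reciprocal of a positive concave function, and is therefore convex.
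\end{abstract}

\section{Introduction}

Petrikaite (2016) asks whether a cartel becomes more or less stable when more buyers know all the prices. For homogeneous goods, her setting is the infinite repetition of the search game of Janssen et al (2005).\footnote{Throughout, all consumers participate, so that the stage game is that of Stahl (1989) with unit demand.} Suppose that a firm earns $\pi^c$ per period in the cartel, $\pi^d$ in the period in which it deviates, and the static equilibrium profit $\pi^*$ ever after. Grim-trigger strategies then support collusion exactly when the discount factor is at least
$$\delta^*=\frac{\pi^d-\pi^c}{\pi^d-\pi^*}.$$

The market has $N\geq2$ firms and a unit mass of buyers, each of whom values one unit of the good at $v$. A share $\lambda\in(0,1)$ of the buyers, the \textit{shoppers}, observe every price. The others see one price for free and pay $s\in(0,v)$ for each further quotation. Their reservation price is
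\begin{equation}\label{eq:price}
p^*=\frac{s}{1-G(\lambda;N)},\qquad
G(\lambda;N)=\int_0^1\frac{dy}{1+\frac{\lambda}{1-\lambda}Ny^{N-1}}.
\end{equation}
A reservation price equilibrium obtains when $p^*\leq v$, that is, for $\lambda\in[\hat\lambda,1)$, where $\hat\lambda$ is the share at which $p^*=v$. With collusion at the monopoly price $v$, the three profits are $\pi^c=v/N$, $\pi^d=\lambda v+(1-\lambda)v/N$ and $\pi^*=(1-\lambda)p^*/N$, whence
\begin{equation}\label{eq:delta}
\delta^*=\frac{(N-1)\lambda}{N\lambda+(1-\lambda)\left(1-p^*/v\right)},
\qquad \lambda\in[\hat\lambda,1).
\end{equation}

The theorem in question says that \eqref{eq:delta} decreases up to a single interior point and increases afterwards. The derivative of $\delta^*$ has the sign of
\begin{equation}\label{eq:gamma}
\Gamma=v-p^*+\lambda(1-\lambda)\frac{\partial p^*}{\partial\lambda},
\end{equation}
and Petrikaite (2016) settles the case $N=2$ by showing that $\Gamma$ is increasing and changes sign. De Tullio and Puleio (2021) do the same for $N>2$.\footnote{A journal version appeared in 2023. The description and numbering used here refer to the 2021 preprint.} Through an integration by parts and the differentiation of an auxiliary quotient, they reduce the monotonicity of $\Gamma$ to the inequality $G(\lambda;N)\geq1-\lambda$. They then obtain this inequality by studying three derivatives of $G$, passing to the limit under the integral sign and locating an inflection point.

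The function $\Gamma$, and the plan of proving it monotone, are taken from these two works. The contribution of this note is to observe that the monotonicity of $\Gamma$ is just the convexity of $p^*$ in the variable $\lambda/(1-\lambda)$, and that this convexity can be read off the integrand in \eqref{eq:price}. Both the reduction and the inequality become unnecessary, and all $N\geq2$ are treated at once. Nothing is assumed beyond formulas \eqref{eq:price} and \eqref{eq:delta}, which define the problem.

\section{The case of $N$ firms}

Fix an integer $N\geq2$ and $0<s<v$. We first show that the theorem follows from a convexity condition on the reservation price, and then verify the condition.\footnote{Each step is an instance of a textbook fact: a concave function divided by a positive linear one is quasiconcave, and the reciprocal of a positive concave function is convex. See Boyd and Vandenberghe (2004), Chapter 3. The strict versions needed here are proved below.}

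\subsection{Deriving the convexity condition}

Let $t=\lambda/(1-\lambda)$ be the number of shoppers per non-shopper; it increases from $0$ to $\infty$ as $\lambda$ goes from $0$ to $1$. Writing $u=Ny^{N-1}$, equation \eqref{eq:price} becomes
$$p^*=P(t)=\frac{s}{F(t)},\qquad F(t)=\int_0^1\frac{tu}{1+tu}\,dy.$$
The integrand is smooth on $(0,\infty)\times[0,1]$, so $F$ is smooth and may be differentiated under the integral sign. Like its integrand for $y>0$, $F$ increases strictly from $0$ to $1$.\footnote{For the two limits, note that $0<F(t)\leq Nt$ and, splitting the integral at any $\varepsilon\in(0,1)$, that $0<1-F(t)\leq\varepsilon+1/(1+tN\varepsilon^{N-1})$.} Hence there is exactly one $\hat t>0$ with $P(\hat t)=v$, which corresponds to $\hat\lambda$, and $0<P(t)<v$ for $t>\hat t$.

In the same variable, equation \eqref{eq:delta} reads
\begin{equation}\label{eq:ratio}
\delta^*=\frac{N-1}{N+R(t)/v},\qquad\text{where}\quad R(t)=\frac{v-P(t)}{t},\quad t\geq\hat t.
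\end{equation}
Since $dt/d\lambda>0$, the derivative $\partial\delta^*/\partial\lambda$ has the sign of $-R'(t)$.

\medskip
\noindent\textit{Proposition 1. If $P''>0$ on $(\hat t,\infty)$, there is $\tilde t>\hat t$ such that $R'$ is positive on $(\hat t,\tilde t)$, zero at $\tilde t$ and negative on $(\tilde t,\infty)$.}

\smallskip
\noindent\textit{Proof}. We have $R(\hat t)=0$ and $0<R(t)<v/t$ for $t>\hat t$. Thus $R$ attains its maximum over $[\hat t,\infty)$ at some $\tilde t>\hat t$, and $R'(\tilde t)=0$. Moreover,
\begin{equation}\label{eq:key}
-t^2R'(t)=v-P(t)+tP'(t),
\end{equation}
and the right-hand side has derivative $tP''(t)>0$. Being strictly increasing and zero at $\tilde t$, it is negative before $\tilde t$ and positive after it. \hfill$\blacksquare$

\medskip
The right-hand side of \eqref{eq:key} is the function $\Gamma$ of \eqref{eq:gamma}, because $\lambda(1-\lambda)\,dt/d\lambda=t$.

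\subsection{Verifying the convexity condition}

It remains to determine the sign of $P''$, which comes from the concavity of $tu/(1+tu)$ in $t$.

\medskip
\noindent\textit{Proposition 2. $P''(t)>0$ for every $t>0$.}

\smallskip
\noindent\textit{Proof}. Since $F>0$ and
$$F''(t)=-\int_0^1\frac{2u^2}{(1+tu)^3}\,dy<0,$$
we obtain $P''=s\left(2(F')^2-FF''\right)/F^3>0$. \hfill$\blacksquare$

\medskip
The theorem of De Tullio and Puleio follows, together with the duopoly case.

\medskip
\noindent\textit{Theorem. For every integer $N\geq2$ and all $0<s<v$, there is $\tilde\lambda\in(\hat\lambda,1)$ such that $\partial\delta^*/\partial\lambda$ is negative on $(\hat\lambda,\tilde\lambda)$, zero at $\tilde\lambda$ and positive on $(\tilde\lambda,1)$. In particular, $\tilde\lambda$ is the unique minimizer of $\delta^*$ on $[\hat\lambda,1)$.}

\smallskip
\noindent\textit{Proof}. By Proposition 2, Proposition 1 applies. Take $\tilde\lambda=\tilde t/(1+\tilde t)$ and recall from \eqref{eq:ratio} that $\partial\delta^*/\partial\lambda$ has the sign of $-R'(t)$. \hfill$\blacksquare$

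\medskip
\noindent\textit{Remark}. The inequality $G(\lambda;N)\geq1-\lambda$, which is Proposition 3 of De Tullio and Puleio (2021), was not used above, but it too is immediate in the variable $t$. As $\int_0^1u\,dy=1$ and $1/(1+tu)$ is convex in $u\geq0$, Jensen's inequality gives
$$G(\lambda;N)=\int_0^1\frac{dy}{1+tu}\geq\frac{1}{1+t}=1-\lambda.$$

\section*{References}

\noindent\textbf{Boyd, S. and Vandenberghe, L. (2004)}: \textit{Convex Optimization}, Cambridge University Press.

\noindent\textbf{De Tullio, J. and Puleio, G. (2021)}: \textit{Sustainability of Collusion and Market Transparency in a Sequential Search Market: a Generalization}, arXiv:2105.02094. Journal version: Economia Aziendale Online 14(1), 2023, 1--14.

\noindent\textbf{Janssen, M., Moraga-Gonz\'alez, J.L. and Wildenbeest, M. (2005)}: \textit{Truly Costly Sequential Search and Oligopolistic Pricing}, International Journal of Industrial Organization 23, 451--466.

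\noindent\textbf{Petrikaite, V. (2016)}: \textit{Collusion with Costly Consumer Search}, International Journal of Industrial Organization 44, 1--10.

\noindent\textbf{Stahl, D.O. (1989)}: \textit{Oligopolistic Pricing with Sequential Consumer Search}, American Economic Review 79(4), 700--712.

\end{document}
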